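# A Short Proof of the Structure-Agnostic Risk Bounds for the Partial Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu (2025) states a lower and an upper bound on the structure-agnostic minimax risk of the linear coefficient in a bounded partial linear model with uniform covariates and nondegenerate treatment noise. We give a short, self-contained proof of both bounds, for the root mean squared error, at every sample size and for all admissible error budgets. The nonparametric term of the lower bound comes from Bessel's inequality applied to one sequence of distributions, without a prior or a divergence bound for mixtures. The upper bound comes from a fractional moment bound for least squares and a median of seven estimates, without a concentration inequality for empirical processes. The sharper rates obtained in 2026 are not reproved here.

**Keywords:** Double machine learning; Minimax risk; Partial linear model; Structure-agnostic estimation

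## 1. Introduction

Consider $2n$ independent copies of a triple $(X,T,Y)$ satisfying

$$
\begin{aligned}
Y&=\beta T+\mu(X)+\varepsilon_Y, &\qquad \mathbb E[\varepsilon_Y\mid X,T]&=0,\\
T&=\pi(X)+\varepsilon_T, &\qquad \mathbb E[\varepsilon_T\mid X]&=0 .
\end{aligned}\tag{1}
$$

Throughout, $X$ is uniform on $[0,1]^d$, the quantities $T,Y,\beta,\mu,\pi$ are bounded by $3$ in absolute value, and $\mathbb E[\varepsilon_T^2\mid X]\ge 1/3$. We want to estimate $\beta$. Each nuisance $q\in\{\pi,\mu\}$ comes with a black-box class $\mathcal G_q$, which has approximation error at most $a_q\in[0,3]$ and stochastic error at most $s_q\in[0,3]$. These are the budgets $\delta_q^{\rm appr}$ and $\delta_q^{\rm stoc}$ of Gu (2025), and Section 2 defines them.

Theorem 1 of that note places the worst-case minimax error, up to universal constants, between

$$
\frac1{\sqrt n}+(a_\pi+s_\pi^2)(a_\mu+s_\mu^2)
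\qquad\text{and}\qquad
\frac1{\sqrt n}+(a_\pi+s_\pi)(a_\mu+s_\mu).\tag{2}
$$

For the proof, the note refers to the lower bound construction of Balakrishnan et al. (2023) and to the analysis of double machine learning (DML) by Chernozhukov et al. (2018). This leads to the following question.

**Question 1** *Can the two bounds in (2) be proved directly, by elementary arguments?*

We show that they can. Beyond basic inequalities, the only external tools are the symmetrization and contraction lemmas, stated in (7).

### 1.1. Previous results

**Lower bounds by mixtures.** Following Robins et al. (2009), Balakrishnan et al. (2023) perturb two nuisances by aligned random signs and bound a divergence between the resulting mixtures. Jin and Syrgkanis (2024) treat average treatment effects, and Jin et al. (2025) treat the partial linear model. These works consider neighborhoods of general pilot estimates. In the present problem we may choose the nuisance classes, and we use this freedom to center them at zero.

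**Upper bounds by concentration.** DML reduces the error for $\beta$ to a product of two nuisance errors. The customary control of those errors is an exponential tail bound for least squares, based on Talagrand's concentration inequality (see Bartlett et al., 2005).

**Sharper rates.** Gu et al. (2026) and Gu (2026) improve on DML through adversarially calibrated weights, starting from high-probability bounds for least squares. Hu and Simchi-Levi (2026) prove a matching lower bound using four finite-mixture experiments built from orthogonal code functions. Together, these works identify the rate

$$
n^{-1/2}+a_\pi a_\mu+\min\{a_\pi s_\mu+s_\pi^2,\ a_\mu s_\pi+s_\mu^2\}
$$

for budgets tending to zero and large $n$, in a model with bounded noises. This answers the open problem of Gu (2025).

**Summary.** These routes to (2) compare mixtures for the lower bound and use exponential tail bounds for the upper bound. The proof below shows that (2) requires neither.

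### 1.2. Simplifications and significance

(a) **A limit replaces the mixture.** Let $T$ and $Y$ be conditionally independent signs with means $u\lambda(X)$ and $v\lambda(X)$, where $\lambda$ takes values $\pm1$. Then $\beta=0$. As $\lambda$ oscillates faster, the law of the sample converges setwise to that of a model with $\beta=uv$. No estimator can be accurate both along the sequence and at its limit. The aligned perturbations, and the remark that a uniformly small class has small stochastic error, come from the works above. Topological obstructions to estimation go back to Le Cam and Schwartz (1960), and rough perturbations in semiparametric models were used by Ritov and Bickel (1990).

(b) **A median replaces concentration.** The expected Rademacher complexity alone bounds the moment of order $1/2$ of the least squares error. This is an integral form of classical peeling (van der Vaart and Wellner, 1996, Theorem 3.2.5). A median of seven independent estimates then converts the moment of order $1/2$ into a second moment. The median inequality is of the kind studied by Larsen et al. (2021).

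(c) **One argument covers all budgets.** We write the residual regression of Robinson (1988) as a correction to a preliminary estimate of $\beta$, and truncate its denominator as in Gu (2026). There is then no need for $\hat\pi$ to be consistent, and no exceptional event to control.

The ingredients are classical. Our contribution is their combination into a short and complete proof of (2).

## 2. A formal statement

Let $\nu_d$ be the uniform law on $[0,1]^d$ and $\mathcal T=\{f\in L_2(\nu_d):\|f\|_\infty\le3\}$. We write $\|\cdot\|_2$ for the population $L_2$ norm and $\xi_1,\xi_2,\dots$ for independent uniform signs, independent of the data. The local Rademacher complexity of a class $\mathcal G$ is

$$
\mathsf R_n(r;\partial\mathcal G)=\mathbb E\sup_{g,g'\in\mathcal G,\ \|g-g'\|_2\le r}\ \frac1n\sum_{i=1}^n\xi_i\,(g-g')(X_i).
$$

For $\delta=(a,s)\in[0,3]^2$, let $\mathcal H_n(\delta)$ consist of the classes $\mathcal F\subseteq\mathcal T$ for which some $\mathcal G\subseteq\mathcal T$ satisfies

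$$
\sup_{f\in\mathcal F}\inf_{g\in\mathcal G}\|f-g\|_2\le a,
\qquad
\mathsf R_n(r;\partial\mathcal G)\le rs\quad\text{for all }r\ge s.\tag{3}
$$

Let $\mathcal P(\mathcal F_\pi,\mathcal F_\mu)$ be the set of laws obeying (1) with

$$
X\sim\nu_d,\quad \pi\in\mathcal F_\pi,\quad \mu\in\mathcal F_\mu,\quad |\beta|\vee|T|\vee|Y|\le3,\quad \mathbb E[\varepsilon_T^2\mid X]\ge1/3 .
$$

The structure-agnostic minimax risk is

$$
\mathfrak m(n,\delta_\pi,\delta_\mu)=
\sup_{\substack{\mathcal F_\pi\in\mathcal H_n(\delta_\pi)\\ \mathcal F_\mu\in\mathcal H_n(\delta_\mu)}}\ \inf_{\hat\theta}\ \sup_{\mathbb P\in\mathcal P(\mathcal F_\pi,\mathcal F_\mu)}
\mathbb E_{\mathbb P^{2n}}\,|\hat\theta-\beta(\mathbb P)|^2 ,
$$

where $\hat\theta$ may use the data and the classes $\mathcal G_\pi,\mathcal G_\mu$ from (3).

**Theorem 1** *There is a universal constant $C$ such that, for all $n,d\ge1$ and all $\delta_\pi=(a_\pi,s_\pi)$ and $\delta_\mu=(a_\mu,s_\mu)$ in $[0,3]^2$,*

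$$
C^{-1}\Big\{\frac1{\sqrt n}+(a_\pi+s_\pi^2)(a_\mu+s_\mu^2)\Big\}
\le\sqrt{\mathfrak m(n,\delta_\pi,\delta_\mu)}\le
C\Big\{\frac1{\sqrt n}+(a_\pi+s_\pi)(a_\mu+s_\mu)\Big\}.
$$

The display in Gu (2025) omits the square root, although $\mathfrak m$ is defined there with squared loss. The root is necessary: at zero budgets the upper bound gives $\mathfrak m\le C^2/n$, which rules out a lower bound of order $n^{-1/2}$ on $\mathfrak m$ itself. Our normalization agrees with the error rates discussed in that note and with Hu and Simchi-Levi (2026). The upper bound as printed also follows, because $\mathfrak m\le9$ implies $\mathfrak m\le3\sqrt{\mathfrak m}$.

Below, $\lesssim$ hides universal constants only.

## 3. Proof of the lower bound

**The classes.** The functions $\lambda_k(x)=(-1)^{\lfloor 2^kx_1\rfloor}$, $k\ge1$, are orthonormal in $L_2(\nu_d)$. Let $\Lambda=\{0,\lambda_1,\lambda_2,\dots\}$ and set

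$$
u=\frac{a_\pi+s_\pi^2}{24},\qquad v=\frac{a_\mu+s_\mu^2}{24},\qquad
\mathcal F_\pi=u\Lambda,\qquad \mathcal F_\mu=v\Lambda,\qquad \mathcal G_q=\frac{s_q^2}{24}\Lambda .
$$

Then $u,v\le1/2$, and (3) holds for both nuisances. Indeed, the approximation error is at most $a_q/24$. Differences of elements of $\mathcal G_q$ are bounded by $s_q^2/12$, which is at most $rs_q$ when $r\ge s_q$.

**The distributions.** Under $\mathbb Q_0$, let $X\sim\nu_d$ and let $T,Y$ be uniform signs, all three independent. For $|b|\le1$ and $k\ge1$, define $\mathbb Q_b$ and $\mathbb P_k$ by their densities with respect to $\mathbb Q_0$:

$$
L_b=1+bty,\qquad
p_k=\{1+u\lambda_k(x)t\}\{1+v\lambda_k(x)y\}=L_{uv}+\lambda_k(x)(ut+vy).\tag{4}
$$

Under $\mathbb Q_b$, the treatment is a uniform sign independent of $X$, and $\mathbb E[Y\mid X,T]=bT$. Thus $(\beta,\pi,\mu)=(b,0,0)$. Under $\mathbb P_k$, the signs $T$ and $Y$ are independent given $X$, so $(\beta,\pi,\mu)=(0,u\lambda_k,v\lambda_k)$. In both cases $\operatorname{Var}(T\mid X)\ge3/4$, so all these laws belong to $\mathcal P(\mathcal F_\pi,\mathcal F_\mu)$.

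Fix an estimator $\hat\theta$. Clipping it to $[-3,3]$ does not increase its risk, so assume that it is bounded. Let $M$ be its worst-case root mean squared error over $\mathcal P(\mathcal F_\pi,\mathcal F_\mu)$. Expectations below refer to samples of size $2n$.

**The product term.** By (4), the density of the sample under $\mathbb P_k$ expands as

$$
\prod_{i=1}^{2n}p_k(x_i,t_i,y_i)=\prod_{i=1}^{2n}L_{uv}(t_i,y_i)+\sum_{\emptyset\ne S\subseteq\{1,\dots,2n\}}w_S\prod_{i\in S}\lambda_k(x_i),
$$

where the functions $w_S$ are bounded and do not depend on $k$. For each nonempty $S$, the functions $\prod_{i\in S}\lambda_k(x_i)$, $k\ge1$, are orthonormal in $L_2(\mathbb Q_0^{2n})$. By Bessel's inequality, their inner products with $\hat\theta^2w_S$ tend to zero as $k\to\infty$. Therefore

$$
\mathbb E_{\mathbb Q_{uv}}\hat\theta^2=\lim_{k\to\infty}\mathbb E_{\mathbb P_k}\hat\theta^2\le M^2 .
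$$

Since also $\mathbb E_{\mathbb Q_{uv}}(\hat\theta-uv)^2\le M^2$, the triangle inequality gives

$$
uv\le2M.\tag{5}
$$

**The parametric term.** Take $b=(2n)^{-1/2}$. Since $\mathbb E_{\mathbb Q_0}L_b^2=1+b^2$, the Cauchy–Schwarz inequality gives $\mathbb E_{\mathbb Q_b}|\hat\theta|\le M(1+b^2)^n\le\sqrt e\,M$. Hence

$$
(2n)^{-1/2}\le\mathbb E_{\mathbb Q_b}|\hat\theta|+\mathbb E_{\mathbb Q_b}|\hat\theta-b|\le(\sqrt e+1)M.\tag{6}
$$

Adding (5) and (6) proves the lower bound. ∎

## 4. Proof of the upper bound

For a sample of size $N$, write $P_N$ for the empirical average and $P$ for the expectation over a fresh observation.

We use the symmetrization and contraction lemmas (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9) in the following combined form. Let $(V_i,Z_i)_{i\le N}$ be i.i.d., let $\mathcal A$ be a countable class of functions with values in a bounded interval $I$, and fix $h_*\in\mathcal A$. If $\phi$ is bounded and each $\phi(z,\cdot)$ is $L$-Lipschitz on $I$, then

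$$
\mathbb E\sup_{h\in\mathcal A}(P-P_N)\{\phi(Z,h(V))-\phi(Z,h_*(V))\}
\le2L\,\mathbb E\sup_{h\in\mathcal A}\frac1N\sum_{i=1}^N\xi_i(h-h_*)(V_i).\tag{7}
$$

### 4.1. Least squares

In the next lemma, norms and Rademacher complexities refer to the law of $V$.

**Lemma 2** *Let $|Z|\le3$ and $h_0(V)=\mathbb E[Z\mid V]$, and let $\mathcal G$ be a countable class of functions bounded by $12$. Suppose that $\rho\ge N^{-1/2}$ and*

$$
\inf_{h\in\mathcal G}\|h-h_0\|_2\le\rho,\qquad \mathsf R_N(r;\partial\mathcal G)\le Kr\rho\quad\text{for all }r\ge\rho .
$$

*If $\hat h\in\mathcal G$ minimizes $P_N(Z-h(V))^2$ to within $1/N$, then $\mathbb E\|\hat h-h_0\|_2^{1/2}\le(2+360K)\sqrt\rho$.*

**Proof** Choose $h_*\in\mathcal G$ with $\|h_*-h_0\|_2\le2\rho$. Put $\ell_h=(Z-h(V))^2$ and

$$
W(r)=\sup_{h\in\mathcal G,\ \|h-h_*\|_2\le r}(P-P_N)(\ell_h-\ell_{h_*}).
$$

This function is nonnegative and nondecreasing. By (7) with $L=30$, we have $\mathbb EW(r)\le60Kr\rho$ for $r\ge\rho$.

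Let $D=\|\hat h-h_0\|_2$. Since $P_N(\ell_{\hat h}-\ell_{h_*})\le1/N\le\rho^2$,

$$
D^2=\|h_*-h_0\|_2^2+P(\ell_{\hat h}-\ell_{h_*})\le5\rho^2+W(D+2\rho).
$$

If $D\ge4\rho$, it follows that $W(2r)\ge D^2/2$ for every $r\ge D$, and so $3\int_D^\infty W(2r)r^{-5/2}\,dr\ge\sqrt D$. In all cases, therefore,

$$
\sqrt D\le2\sqrt\rho+3\int_{4\rho}^\infty W(2r)\,r^{-5/2}\,dr .
$$

The last term has expectation at most $360K\rho\int_{4\rho}^\infty r^{-3/2}\,dr=360K\sqrt\rho$. ∎

### 4.2. The estimator

Fix $\mathcal F_\pi,\mathcal F_\mu$ and classes $\mathcal G_\pi,\mathcal G_\mu$ satisfying (3). Passing to countable $L_2$-dense subclasses preserves (3), so assume that both classes are countable. For $n\le10$ the estimator $0$ suffices.

For $n\ge11$, form seven disjoint groups of observations, each made of three blocks of size $N=\lfloor2n/21\rfloor$. Note that $n/21\le N\le n$. Within each group, proceed as follows.

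1. On the first block, let $\hat\pi$ minimize $P_N(T-g(X))^2$ over $g\in\mathcal G_\pi$.
2. On the second block, let $(\hat\beta,\hat\mu)$ minimize $P_N(Y-bT-g(X))^2$ over rational $b\in[-3,3]$ and $g\in\mathcal G_\mu$.
3. On the third block, set $\hat\varepsilon_T=T-\hat\pi(X)$ and $\hat\varepsilon_Y=Y-\hat\beta T-\hat\mu(X)$, and compute

$$
\tilde\theta=\hat\beta+\frac{P_N(\hat\varepsilon_T\hat\varepsilon_Y)}{J},\qquad J=\max\{P_N\hat\varepsilon_T^2,\ 1/3\}.
$$

In the first two steps, take the first candidate in a fixed enumeration that comes within $1/N$ of the infimum. This choice is measurable. The final estimator $\hat\theta$ is the median of the seven values $\tilde\theta_1,\dots,\tilde\theta_7$. It does not use the budgets.

### 4.3. The risk

Fix $\mathbb P\in\mathcal P(\mathcal F_\pi,\mathcal F_\mu)$ and put $\rho_q=a_q+s_q+N^{-1/2}$.

**The two fits.** Let

$$
D_\pi=\|\hat\pi-\pi\|_2,\qquad D_\mu=\|(\beta-\hat\beta)T+(\mu-\hat\mu)(X)\|_2 .
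$$

We claim that

$$
\mathbb E\sqrt{D_\pi}\lesssim\sqrt{\rho_\pi},\qquad \mathbb E\sqrt{D_\mu}\lesssim\sqrt{\rho_\mu}.\tag{8}
$$

Conditioning on the first $N$ summands and applying Jensen's inequality shows that $N\mathsf R_N\le n\mathsf R_n$. Thus $\mathsf R_N(r;\partial\mathcal G_q)\le21rs_q$ for $r\ge s_q$. Lemma 2 with $(V,Z)=(X,T)$ gives the first bound in (8).

For the second bound, take any $c\in\mathbb R$ and $f\in L_2(\nu_d)$. Then $\|cT+f(X)\|_2^2=c^2\,\mathbb E\varepsilon_T^2+\|c\pi+f\|_2^2\ge c^2/3$. Together with $|T|\le3$, this yields

$$
|c|\le2\|cT+f(X)\|_2,\qquad \|f\|_2\le7\|cT+f(X)\|_2 .\tag{9}
$$

The class of functions $bT+g(X)$ in step 2 is bounded by $12$ and has approximation error at most $a_\mu$. By (9), its local Rademacher complexity at a radius $r\ge\rho_\mu$ is at most

$$
2r\,\mathbb E\Big|\frac1N\sum_{i=1}^N\xi_iT_i\Big|+\mathsf R_N(7r;\partial\mathcal G_\mu)
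\le\frac{6r}{\sqrt N}+147rs_\mu\le147r\rho_\mu .
$$

Lemma 2 with $V=(X,T)$ and $Z=Y$ completes the proof of (8).

**The correction.** Condition on the first two blocks and put $c=\beta-\hat\beta$. Then

$$
J(\tilde\theta-\beta)=(P_N-P)(\hat\varepsilon_T\hat\varepsilon_Y)-c\,(J-P\hat\varepsilon_T^2)+P\{\hat\varepsilon_T(\hat\varepsilon_Y-c\,\hat\varepsilon_T)\}.\tag{10}
$$

Because $P\hat\varepsilon_T^2\ge\mathbb E\varepsilon_T^2\ge1/3$, we have $|J-P\hat\varepsilon_T^2|\le|(P_N-P)\hat\varepsilon_T^2|$. The quantities $c,\hat\varepsilon_T,\hat\varepsilon_Y$ are bounded by universal constants. By the variance bound for a sample mean, the first two terms on the right of (10) therefore have expected absolute value $\lesssim N^{-1/2}$.

For the third term, observe that $\hat\varepsilon_Y-c\,\hat\varepsilon_T=\varepsilon_Y+(\mu-\hat\mu+c\hat\pi)(X)$. By (1), the Cauchy–Schwarz inequality and (9),

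$$
\big|P\{\hat\varepsilon_T(\hat\varepsilon_Y-c\,\hat\varepsilon_T)\}\big|
=\big|P\{(\pi-\hat\pi)(\mu-\hat\mu+c\hat\pi)\}\big|
\le D_\pi\,(7D_\mu+6D_\mu).
$$

As $J\ge1/3$, the conditional expectation of $|\tilde\theta-\beta|$ is $\lesssim N^{-1/2}+D_\pi D_\mu$. The variables $D_\pi$ and $D_\mu$ come from different blocks and are independent. Conditional Jensen's inequality and (8) now give

$$
\mathbb E|\tilde\theta-\beta|^{1/2}\lesssim N^{-1/4}+\mathbb E\sqrt{D_\pi}\ \mathbb E\sqrt{D_\mu}\lesssim\big(N^{-1/2}+\rho_\pi\rho_\mu\big)^{1/2}.\tag{11}
$$

**The median.** At least four of the seven estimates are as far from $\beta$ as their median is. Hence

$$
|\hat\theta-\beta|^2\le\sum_{S\subseteq\{1,\dots,7\},\ |S|=4}\ \prod_{j\in S}|\tilde\theta_j-\beta|^{1/2}.
$$

The seven estimates are i.i.d., so (11) gives

$$
\mathbb E|\hat\theta-\beta|^2\le35\big(\mathbb E|\tilde\theta-\beta|^{1/2}\big)^4\lesssim\big(N^{-1/2}+\rho_\pi\rho_\mu\big)^2 .
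$$

Finally, $a_q+s_q\le6$ implies $\rho_\pi\rho_\mu\le(a_\pi+s_\pi)(a_\mu+s_\mu)+13N^{-1/2}$. Since $N\ge n/21$, this proves the upper bound and completes the proof of Theorem 1. ∎
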